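# A short proof of the performance theorem for L-CAMP wavelet representations

Claude

*Autonomous unpublished manuscript*

**Abstract—** The L-CAMP systems of Hur and Ron are piecewise-constant wavelet systems in $n$ variables, built from two lowpass filters. The main theorem about them assumes that one filter has order $s$, that the other has accuracy $s$, and that an associated refinable function has Hölder smoothness $\eta>0$. It concludes that the system is a frame of $L_2(\mathbb R^n)$, with Jackson-type performance at least $s$ and Bernstein-type performance at least $\min\{s,\eta\}$. We give a short, self-contained proof of this theorem that uses neither a dual frame nor almost diagonal matrices. The lower frame bound and the Bernstein inequality both follow from one pointwise estimate of $\widehat f$ by the Fourier series of the detail coefficients. The proof needs only Sobolev smoothness of the refinable function, and it gives the norm equivalence for $L_2$ functions at all smoothness indices $-1/2<\alpha<\min\{s,\eta\}$.

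**Index Terms—** multidimensional wavelets, wavelet frames, L-CAMP, performance, Sobolev spaces, polyphase decomposition.

## I. Introduction

A finite set $\Psi\subset L_2(\mathbb R^n)$ of mother wavelets generates the wavelet system
$$X(\Psi):=\{\psi_{j,k}:=2^{jn/2}\psi(2^j\cdot-k):\ \psi\in\Psi,\ j\in\mathbb Z,\ k\in\mathbb Z^n\}.$$
To judge how faithfully the coefficients $\langle f,\psi_{j,k}\rangle$ record the smoothness of $f\in L_2(\mathbb R^n)$, one compares the two (possibly infinite) quantities
$$\|f\|_{\Psi,\alpha}^2:=\sum_{\psi\in\Psi}\sum_{j,k}2^{2j\alpha}|\langle f,\psi_{j,k}\rangle|^2,\qquad |f|_\alpha^2:=(2\pi)^{-n}\int_{\mathbb R^n}|\omega|^{2\alpha}|\widehat f(\omega)|^2\,d\omega .$$
The Jackson and Bernstein inequalities are, respectively,
$$\|f\|_{\Psi,\alpha}\lesssim|f|_\alpha,\qquad f\in L_2(\mathbb R^n),\tag{1}$$
$$|f|_\alpha\lesssim\|f\|_{\Psi,\alpha},\qquad f\in L_2(\mathbb R^n).\tag{2}$$
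For $\alpha=0$, the two together say that $X(\Psi)$ is a frame.

Hur and Ron [8] introduced the L-CAMP systems, which descend from their CAP representations [6] and are related to the Laplacian pyramid [1]. These systems have very small supports in high dimensions. Their main theorem [8, Theorem 2], which contains [8, Theorem 1], concerns filters of order and accuracy $s\ge2$ whose associated refinable function $\widetilde\phi$ has Hölder smoothness $\eta>0$. It states that $X(\Psi)$ is then a frame, that (1) holds for $0<\alpha<s$, and that (2) holds for $0<\alpha<\min\{s,\eta\}$.

The proof in [8], the only one known to us, has three stages. A family of dual masks, depending on a trigonometric polynomial $\xi$, is shown to satisfy the mixed extension principle of [11]. Next, a result of [6] supplies a $\xi$ that gives the dual wavelets a vanishing moment at an arbitrarily small cost in smoothness. Finally, both systems are compared with the Frazier–Jawerth transform by means of almost diagonal matrices. In all, eight results are imported from [3], [4], [6], [7], [10].

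The obstacle is that the natural inverse of the L-CAMP transform has synthesis functions without vanishing moments. Han and Shen [5] showed that such synthesis functions can still be used in Sobolev spaces of positive order. They cannot form a frame of $L_2(\mathbb R^n)$, however (see, e.g., [12, Theorem 3]), so duality with them does not give the lower frame bound.

Our goal is to prove the whole theorem, including the frame property, without repairing the dual system. The argument is as follows.

1. One step of the decomposition algorithm gives two scalar inequalities between the Fourier series of consecutive levels.
2. At a fixed frequency $\omega$, we use the first inequality on the levels that are too coarse to resolve $\omega$, and the second on the remaining levels. This bounds $|\widehat f(\omega)|$ pointwise.
3. The Cauchy–Schwarz inequality turns this bound into (2), with $\alpha=0$ included. It also gives (1) directly.

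Several ingredients are borrowed. The first inequality of step 1 is the Fourier form of the reconstruction algorithm of [8], and the auxiliary function $\phi$ of Section II appears in [8, Lemma 3]. The second inequality does the job of the polynomial $\xi$ of [6], [8]. The weighted Cauchy–Schwarz estimates of step 3 and the periodization bound of Lemma 3 are standard; see [2], [5], and [9, Section 2]. All of these are proved below. Our contribution is step 2, which we have not seen elsewhere.

We use the following notation. The Fourier transform is $\widehat f(\omega)=\int f(t)e^{-i\omega\cdot t}dt$, and the mask of a finitely supported filter $h$ is $\sum_kh(k)e^{-ik\cdot\omega}$. The Sobolev space $W_2^\beta$, $\beta\geq0$, consists of the $g\in L_2(\mathbb R^n)$ with $|g|_\beta<\infty$. We write $\chi$ for the indicator of $[0,1)^n$, $x(l)$ for the $l$th coordinate of $x$, and $\mathbf e_l$ for the $l$th unit vector, and we set $\mathbf E:=\{0,1\}^n$. The constants implicit in $\lesssim$ may depend on $n$, the filters and the smoothness parameters, but not on $f$, $j$ or $\omega$.

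Section II recalls the L-CAMP systems, and Section III derives the two one-step inequalities. Section IV proves the pointwise bound and states the performance results. Their proofs are completed in Appendix I.

## II. The L-CAMP system recalled

An L-CAMP system is determined by two finitely supported filters. The *enhancement filter* $h_e$ lives on $\mathbb Z^n$ and has mask $\tau_e$. The *main filter* $h$ lives on the odd integers and has the univariate mask $\tau$. We always assume that
$$\tau_e(0)=\tau(0)=1.$$
For $\nu\in\mathbf E\setminus0$, let $\lceil\nu\rceil$ be a position at which $\nu$ has the digit 1. In [8] it is the last such position, but any choice will do here. The set $\Psi=\{\psi_\nu:\nu\in\mathbf E\}$ is given by
$$\begin{aligned}\psi_0&:=2^{-n/2}\Big(2^n\chi(2\cdot)-\sum_{m\in\mathbb Z^n}\overline{h_e(m)}\,\chi(\cdot+m)\Big),\\ \psi_\nu&:=2^{n/2}\Big(\chi(2\cdot-\nu)-\sum_{m\in\mathbb Z}\overline{h(m)}\,\chi(2\cdot-\nu+m\mathbf e_{\lceil\nu\rceil})\Big),\qquad\nu\ne0.\end{aligned}\tag{3}$$
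With $\tau_c(x):=\prod_l(1+e^{-ix(l)})/2$, the refinement mask of $\chi$, this is equivalent to
$$\begin{aligned}\widehat\psi_0(2x)&=2^{-n/2}\big(1-\overline{\tau_e(2x)}\tau_c(x)\big)\widehat\chi(x),\\ \widehat\psi_\nu(2x)&=2^{-n/2}e^{-i\nu\cdot x}\big(1-\overline{\tau(x(\lceil\nu\rceil))}\big)\widehat\chi(x),\qquad \nu\neq0.\end{aligned}\tag{4}$$

**Performance conditions.** Let $s\ge1$ be an integer. The mask $\tau_e$ has *order* $s$ if $1-\overline{\tau_e(2x)}\tau_c(x)=O(|x|^s)$ near the origin. The filter $h$ has *accuracy* $s$ if $h*P=P$ for all univariate polynomials $P$ of degree less than $s$. Evaluating this identity at $0$ for monomials shows that $1-\tau(\theta)=O(|\theta|^s)$. Under both conditions, (4) gives
$$|\widehat\psi(x)|\lesssim|x|^s,\qquad|x|\le1,\quad\psi\in\Psi.\tag{5}$$

The remaining condition is on the smoothness of the compactly supported distribution $\widetilde\phi$ defined by
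$$\widehat{\widetilde\phi}(x):=\prod_{j\ge1}(\tau_e\tau_r)(2^{-j}x),\qquad\tau_r(x):=\prod_{l=1}^n\frac{1+\tau(x(l))}2 .$$
It is convenient to work with $\phi:=\sum_kh_e(k)\widetilde\phi(\cdot-k)$, which has compact support and lies in every $W_2^\beta$ that contains $\widetilde\phi$. Since $\widehat\phi=\tau_e\widehat{\widetilde\phi}$, the function $\widehat\phi$ is continuous and satisfies
$$\widehat\phi(2x)=\tau_e(2x)\tau_r(x)\widehat\phi(x),\qquad\widehat\phi(0)=1.\tag{6}$$

## III. The decomposition algorithm in the frequency domain

Fix $f\in L_2(\mathbb R^n)$. Let $y_j(k):=2^{jn/2}\langle f,\chi_{j,k}\rangle$ be its average over the cube $2^{-j}(k+[0,1)^n)$, and let
$$d_j(2k+\nu):=2^{jn/2}\langle f,(\psi_\nu)_{j-1,k}\rangle,\qquad k\in\mathbb Z^n,\ \nu\in\mathbf E,$$
be its *detail coefficients*. From (3) we read off the decomposition algorithm:
$$\begin{aligned}y_{j-1}(k)&=2^{-n}\sum_{\nu\in\mathbf E}y_j(2k+\nu),\\ d_j(2k)&=y_j(2k)-(h_e*y_{j-1})(k),\\ d_j(k)&=y_j(k)-\sum_{m\in\mathbb Z}h(m)\,y_j(k-m\mathbf e_{\lceil\nu\rceil}),\qquad k\in\nu+2\mathbb Z^n,\ \nu\ne0.\end{aligned}\tag{7}$$

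The sequences $y_j$ and $d_j$ are square summable. Their polyphase Fourier series are
$$Y_{j,\nu}(\omega):=2^{-jn}\!\!\sum_{k\in\nu+2\mathbb Z^n}\!\!y_j(k)e^{-ik\cdot2^{-j}\omega},\qquad D_{j,\nu}(\omega):=2^{-jn}\!\!\sum_{k\in\nu+2\mathbb Z^n}\!\!d_j(k)e^{-ik\cdot2^{-j}\omega}.$$
Put
$$Y_j:=\sum_{\nu\in\mathbf E}Y_{j,\nu},\qquad\Delta_j:=\Big(\sum_{\nu\in\mathbf E}|D_{j,\nu}|^2\Big)^{1/2}.$$
The function $\Delta_j$ is $2^j\pi\mathbb Z^n$-periodic, and Parseval's identity gives
$$\int_{[0,2^j\pi]^n}\Delta_j^2=\pi^n\sum_{\psi\in\Psi}\sum_k|\langle f,\psi_{j-1,k}\rangle|^2.\tag{8}$$

**Lemma 1:** There is a constant $C$, independent of $f$, such that for every $j$ and almost every $\omega$, with $x:=2^{-j}\omega$,
$$|Y_j(\omega)-\tau_e(2x)\tau_r(x)Y_{j-1}(\omega)|\le C\Delta_j(\omega),\tag{9}$$
$$|Y_j(\omega)-Y_{j-1}(\omega)|\le C|x|\big(|Y_{j-1}(\omega)|+\Delta_j(\omega)\big).\tag{10}$$

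*Proof:* We suppress the argument $\omega$. The three lines of (7) become
$$\begin{aligned}Y_{j-1}&=\sum_{\nu\in\mathbf E}e^{i\nu\cdot x}Y_{j,\nu},\\ Y_{j,0}&=2^{-n}\tau_e(2x)Y_{j-1}+D_{j,0},\\ Y_{j,\nu}&=\tau(x(l))\,Y_{j,\nu-\mathbf e_l}+D_{j,\nu},\qquad\nu\ne0,\quad l=\lceil\nu\rceil.\end{aligned}\tag{11}$$
The last line uses the fact that $h$ is supported on the odd integers. Since $\tau$ is bounded, the last two lines and induction on the number of 1-digits of $\nu$ give
$$\Big|Y_{j,\nu}-2^{-n}\tau_e(2x)\prod_{l=1}^n\tau(x(l))^{\nu(l)}\,Y_{j-1}\Big|\lesssim\Delta_j,\qquad \nu\in\mathbf E.\tag{12}$$
The products in (12) add up over $\nu\in\mathbf E$ to $2^n\tau_r(x)$, which proves (9).

By the first line of (11),
$$Y_j-Y_{j-1}=\sum_{\nu\in\mathbf E}(1-e^{i\nu\cdot x})Y_{j,\nu}.$$
Here $|1-e^{i\nu\cdot x}|\le\sqrt n\,|x|$, and $|Y_{j,\nu}|\lesssim|Y_{j-1}|+\Delta_j$ by (12). This proves (10). □

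## IV. Performance analysis

### A. The performance of wavelet frames

Following [8], we assign two grades to a frame $X(\Psi)$. Its *Jackson-type performance* $s_J$ is the supremum of the $\alpha>0$ for which (1) holds. Its *Bernstein-type performance* $s_B$ is the supremum of the $\alpha>0$ for which (1) and (2) both hold. In [8] the norms of the coefficient sequences are added over $\psi\in\Psi$, whereas we add their squares. The resulting quantities agree up to a factor $2^{n/2}$, so the grades are the same.

### B. A pointwise substitute for the dual system

**Lemma 2:** Suppose that $\widetilde\phi\in L_2(\mathbb R^n)$, and let $w(x):=\min\{1,|x|\}\,|\widehat\phi(x)|$. Then, for every $f\in L_2(\mathbb R^n)$ and almost every $\omega$,
$$|\widehat f(\omega)|\lesssim\sum_{j\in\mathbb Z}w(2^{-j}\omega)\,\Delta_j(\omega).\tag{13}$$

*Proof:* Write $x_j:=2^{-j}\omega$. We first identify the limits of $Y_j$. If $g\in L_2(\mathbb R^n)$ has compact support, then $\widehat g(x_j)Y_j(\omega)$ is the Fourier transform of
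$$\sum_k\langle f,\chi_{j,k}\rangle g_{j,k}.$$
For $g=\chi$ this sum is $P_jf$, the function obtained by averaging $f$ over the dyadic cubes of side $2^{-j}$. It tends in $L_2$ to $f$ as $j\to+\infty$, and to $0$ as $j\to-\infty$. For $g=\phi$ the sum has norm $\lesssim\|P_jf\|_{L_2}$, because the supports of the shifts of $\phi$ have bounded overlap. Also, $\widehat\chi(x_j)\to1$ as $j\to+\infty$. Hence, along suitable subsequences and for almost every $\omega$,
$$Y_j(\omega)\to\widehat f(\omega)\quad(j\to+\infty),\qquad\widehat\phi(x_j)Y_j(\omega)\to0\quad(j\to-\infty).\tag{14}$$

Fix $\omega\ne0$ at which (14) holds and at which (9) and (10) hold for all $j$. Choose $\varepsilon\in(0,1]$, depending only on $\phi$, such that $|\widehat\phi(x)|\ge1/2$ for $|x|\le\varepsilon$. Let $J$ be the integer with
$$\varepsilon/2<|x_J|\le\varepsilon.$$

*The levels $j\le J$.* Multiply (9) by $|\widehat\phi(x_j)|$. By (6),
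$$|\widehat\phi(x_j)Y_j-\widehat\phi(x_{j-1})Y_{j-1}|\le C|\widehat\phi(x_j)|\,\Delta_j.$$
The differences telescope, so the second limit in (14) yields
$$\tfrac12|Y_J|\le|\widehat\phi(x_J)Y_J|\le C\sum_{j\le J}|\widehat\phi(x_j)|\,\Delta_j.\tag{15}$$

*The levels $j>J$.* By (10),
$$|Y_j|\le(1+C|x_j|)|Y_{j-1}|+C|x_j|\Delta_j.$$
Since $\sum_{j>J}|x_j|=|x_J|\le1$, the product of all the factors $1+C|x_j|$, $j>J$, is at most $e^C$. Iterating and using the first limit in (14), we get
$$|\widehat f(\omega)|\le e^C\Big(|Y_J|+C\sum_{j>J}|x_j|\,\Delta_j\Big).\tag{16}$$

For $j\le J$ we have $|x_j|>\varepsilon/2$, so $|\widehat\phi(x_j)|\le(2/\varepsilon)\,w(x_j)$. For $j>J$ we have $|x_j|\le\varepsilon$, so $|x_j|\le2w(x_j)$. Inserting (15) into (16) gives (13). □

**Discussion.** The weight $w$ vanishes at the origin and decays at infinity as fast as $\widehat\phi$. These are the two properties that one would ask of a smooth dual wavelet. Inequality (9) supplies the decay, and inequality (10) supplies the zero. A dual wavelet frame has to obtain both from a single set of periodic masks. This is why the correction by $\xi$ in [8] alters the refinement mask away from the origin as well, and why the smoothness of the refinable function must then be re-established. In Lemma 2 the level $J$ is free to depend on $\omega$, so (10) is used only near the origin and no smoothness is lost. □

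### C. The performance of L-CAMP systems

We state the two inequalities separately, since they rest on different hypotheses.

**Theorem 1:** Let $s\ge1$ be an integer. Suppose that $\tau_e$ has order $s$ and $h$ has accuracy $s$. Then the Jackson inequality (1) holds for $-1/2<\alpha<s$.

**Theorem 2:** Let $\eta>0$. Suppose that $\widetilde\phi\in W_2^\beta$ for every $0\le\beta<\eta$. Then the Bernstein inequality (2) holds for $-1<\alpha<\eta$.

The theorem of Hur and Ron is phrased in terms of the following classes.

**Definition 1:** For non-integer $\eta>0$, $\mathcal R^\eta$ consists of the compactly supported $C^{\lfloor\eta\rfloor}$ functions whose derivatives of order $\lfloor\eta\rfloor$ are Hölder continuous with exponent $\eta-\lfloor\eta\rfloor$. For an integer $\eta\geq1$, it is the intersection of the classes $\mathcal R^u$ with non-integer $0<u<\eta$. □

**Theorem 3** (Hur and Ron [8, Theorems 1 and 2], for $s\ge2$)**:** Let $s\ge1$ be an integer. Suppose that $\tau_e$ has order $s$, that $h$ has accuracy $s$, and that $\widetilde\phi\in\mathcal R^\eta$ for some $\eta>0$. Then $X(\Psi)$ is a frame of $L_2(\mathbb R^n)$, and
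$$s_J\ge s,\qquad s_B\ge\min\{s,\eta\}.$$

**Remark.** Hur and Ron also obtain a smooth, compactly supported dual wavelet frame [8, Lemma 2], and they point out Besov space analogues of their results. Neither is part of the theorem, and neither is proved here. As in [8], the smoothness of $\widetilde\phi$ is a hypothesis that has to be verified for each concrete pair of filters. □

## Appendix I
## Proofs of Theorems 1, 2 and 3

The first two proofs use the weight
$$\rho(x):=\min\{|x|,|x|^{-1}\}^{2\delta},$$
where $\delta>0$ is chosen in each proof. Summing two geometric series gives
$$\sum_{j\in\mathbb Z}\rho(2^{-j}\omega)\le\frac2{1-2^{-2\delta}},\qquad\omega\ne0.\tag{17}$$
They also use the following standard fact.

**Lemma 3:** If $g\in W_2^\beta$, $\beta\ge0$, has compact support, then
$$\sup_{x\in\mathbb R^n}\sum_{m\in\mathbb Z^n}(1+|x+\pi m|)^{2\beta}\,|\widehat g(x+\pi m)|^2<\infty.$$

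*Proof:* Take $v\in C_c^\infty(\mathbb R^n)$ equal to 1 on the support of $g$, so that $\widehat g=(2\pi)^{-n}\widehat g*\widehat v$. Put $G:=(1+|\cdot|)^\beta|\widehat g|\in L_2$ and $K:=(1+|\cdot|)^\beta|\widehat v|$. Since $1+|x|\le(1+|z|)(1+|x-z|)$, we have $G\le G*K$. By Cauchy–Schwarz, $G^2\le\|K\|_{L_1}\,(G^2*K)$. Therefore
$$\sum_mG(x+\pi m)^2\le\|K\|_{L_1}\|G\|_{L_2}^2\,\sup_z\sum_mK(z+\pi m).$$
The right side is finite because $K$ decays rapidly. □

*Proof of Theorem 1:* Fix $\psi\in\Psi$. Choose $\delta>0$ with $\alpha+\delta<s$ and $\delta-\alpha<1/2$, and set
$$\mu(x):=|x|^{2\alpha}\rho(x),\qquad\beta:=\max\{0,\delta-\alpha\}<1/2.$$
The function $(1+|x|)^{2\beta}|\widehat\chi(x)|^2\lesssim\prod_l(1+|x(l)|)^{2\beta-2}$ is integrable. Thus $\chi\in W_2^\beta$, and so $\psi\in W_2^\beta$.

For $0<|x|\le1$, (5) gives $|\widehat\psi(x)|^2/\mu(x)\lesssim|x|^{2(s-\alpha-\delta)}\le1$. For $|x|\ge1$, we have $|\widehat\psi(x)|^2/\mu(x)\le(1+|x|)^{2\beta}|\widehat\psi(x)|^2$. A coset of $2\pi\mathbb Z^n$ meets the unit ball at most once, so Lemma 3 gives
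$$\sum_{m\in\mathbb Z^n}\frac{|\widehat\psi(x+2\pi m)|^2}{\mu(x+2\pi m)}\lesssim1,\qquad x\notin2\pi\mathbb Z^n.\tag{18}$$

By Plancherel's theorem, periodization and Parseval's identity,
$$\sum_k|\langle f,\psi_{j,k}\rangle|^2=(2\pi)^{-n}\int_{[0,2^{j+1}\pi]^n}\Big|\sum_m\widehat f(\omega+2^{j+1}\pi m)\,\overline{\widehat\psi(2^{-j}\omega+2\pi m)}\Big|^2d\omega.$$
Apply Cauchy–Schwarz to the inner sum, with the weights $\mu(2^{-j}\omega+2\pi m)$, and use (18). This yields
$$2^{2j\alpha}\sum_k|\langle f,\psi_{j,k}\rangle|^2\lesssim2^{2j\alpha}\int_{\mathbb R^n}|\widehat f(\omega)|^2\mu(2^{-j}\omega)\,d\omega=\int_{\mathbb R^n}|\omega|^{2\alpha}|\widehat f(\omega)|^2\rho(2^{-j}\omega)\,d\omega.$$
Summing over $j$ by (17), and then over $\psi$, we obtain (1). □

*Proof of Theorem 2:* Choose $\delta>0$ with $\alpha+\delta<\eta$ and $\alpha-\delta>-1$, and set
$$W(x):=\frac{|x|^{2\alpha}w(x)^2}{\rho(x)},\qquad\beta:=\max\{0,\alpha+\delta\}<\eta.$$
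By Lemma 2, Cauchy–Schwarz and (17),
$$|\omega|^{2\alpha}|\widehat f(\omega)|^2\lesssim\sum_j2^{2j\alpha}\,W(2^{-j}\omega)\,\Delta_j(\omega)^2\qquad\text{a.e.}\tag{19}$$

The function $W(x)$ equals $|x|^{2(1+\alpha-\delta)}|\widehat\phi(x)|^2$ for $0<|x|\le1$, and $|x|^{2(\alpha+\delta)}|\widehat\phi(x)|^2$ for $|x|\ge1$. In both cases $W(x)\le(1+|x|)^{2\beta}|\widehat\phi(x)|^2$. Since $\phi\in W_2^\beta$, Lemma 3 shows that $\sum_mW(\cdot+\pi m)$ is essentially bounded. The periodicity of $\Delta_j$ and (8) now give
$$\int_{\mathbb R^n}W(2^{-j}\omega)\Delta_j(\omega)^2d\omega=\int_{[0,2^j\pi]^n}\Delta_j(\omega)^2\sum_mW(2^{-j}\omega+\pi m)\,d\omega\lesssim\sum_{\psi\in\Psi}\sum_k|\langle f,\psi_{j-1,k}\rangle|^2.$$
Integrating (19), we obtain (2). □

*Proof of Theorem 3:* We recall why $\widetilde\phi\in\mathcal R^\eta$ implies $\widetilde\phi\in W_2^\beta$ for $0\le\beta<\eta$. Take a non-integer $u$ with $\beta<u\le\eta$, and put $r:=\lfloor u\rfloor+1$. For $j\ge0$, the $r$th difference of $\widetilde\phi$ with step $2^{-j}\mathbf e_l$ is uniformly $O(2^{-ju})$ and is supported in a fixed ball. By Plancherel's theorem,
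$$\int_{\mathbb R^n}\sum_{l=1}^n\big|e^{i2^{-j}\omega(l)}-1\big|^{2r}\,\big|\widehat{\widetilde\phi}(\omega)\big|^2d\omega\lesssim2^{-2ju}.$$
On the shell $2^j\le\max_l|\omega(l)|<2^{j+1}$, the sum over $l$ is at least $(2\sin\frac12)^{2r}$. That shell therefore contributes $O(2^{-2j(u-\beta)})$ to $|\widetilde\phi|_\beta^2$, and these contributions are summable over $j\geq0$.

Thus Theorems 1 and 2 both apply. For $\alpha=0$ they show that $X(\Psi)$ is a frame. For $\alpha>0$ they give $s_J\ge s$ and $s_B\ge\min\{s,\eta\}$. □
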